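# Blind denoising revisited: a short proof of the minimax rates for the noise level

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen (2026) determined how accurately a Gaussian noise level can be estimated from one $d$-dimensional observation whose signal law is known. For signals of covering complexity $k$, the minimax mean-squared error is $d^{-1}+k^2d^{-2}$, up to logarithms and saturation. We give a short, self-contained proof. The upper bound combines the first-order condition for the maximum-likelihood estimator (MLE) with Jensen's inequality. The lower bound uses one random point cloud and an atom at the origin. The argument also removes the logarithms and gives bounds that match up to absolute constants. We recover Shen's companion theorem for strongly log-concave signals as well, deducing its MLE bound from the bound for the norm estimator.

## 1 Introduction

A blind denoiser receives a corrupted signal without being told how much noise was added. Diffusion models built from such denoisers work well (Sun et al., 2025). Kadkhodaie et al. (2026) explain this by showing that, for data of low intrinsic dimension, the corrupted signal reveals its own noise level. The underlying experiment is
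$$
Y=X+\lambda^{-1/2}Z,\qquad X\sim P,\quad Z\sim\mathcal N(0,I_d),
$$
with $X$ and $Z$ independent. The statistician knows $P$, sees $Y$ once, and must estimate the precision $\lambda$.

The main theorem of Shen (2026) finds the minimax risk of this problem, up to logarithms, when the support of $P$ has a small covering number. Its upper bound imports a concentration result for the posterior. Its lower bound discretizes a Gaussian mixture with many layers. This note shows that both can be replaced by elementary calculations.

### 1.1 Our Contributions

**Minimax rates.** Let $\lambda$ range over $\Lambda=[\lambda_{\min},\lambda_{\max}]$, of width $\Delta_\Lambda$. Theorem 3.1 shows that the minimax risk at covering complexity $k$ is within absolute constants of
$$
\min\Big\{\Delta_\Lambda^2,\ \lambda_{\max}^2\Big(\frac1d+\frac{k^2}{d^2}\Big)\Big\},
$$
and that the MLE attains it. This contains Theorem 3.1 of Shen (2026). Our Theorem 3.2 contains that paper's Theorem 3.2, on strongly log-concave signals.

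**Proof ideas.** Three parts of the original argument are replaced.

| Part | Shen (2026) | This note |
|---|---|---|
| MLE, low dimension | Imported posterior-energy bound, monotonicity, quadratic likelihood comparison, split into good and bad events | First-order condition and Jensen's inequality |
| $k^2/d^2$ lower bound | Many point clouds, $\chi^2$ approximation at two noise levels, union bounds, Gaussian concentration | One cloud at one noise level, a variance calculation, Markov's inequality |
| MLE, log-concave case | Stability under convolution, Talagrand and Gelbrich inequalities, Rényi separation, derivative bound, concentration, a net | Concentration of the norm estimator and a sum over a grid |

### 1.2 Prior Work

**Blind noise estimation.** The minimax formulation and both rates are due to Shen (2026), whose proofs are the only earlier ones we know. We keep that paper's idea of hiding a change of noise in a discretized Gaussian component of the signal. We also keep its Gaussian lower bound and its analysis of the norm estimator, which are already short. The scale $d^{-1}+k^2d^{-2}$ appeared earlier, for posterior draws, in Kadkhodaie et al. (2026). Their Proposition F.2 is the posterior-energy bound imported by Shen. We use no result of either paper without proof.

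**Diffusion models under low-dimensional structure.** Li and Yan (2024) partition the support into small cells. They work on an event where the signal's cell has substantial mass and the noise has small inner products with differences of cell centers. Our variables $H$ and $M$ measure the same two effects through exponential moments. Permenter and Yuan (2023) use the fact that the distance to a low-dimensional support tracks the noise level.

**Smoothed empirical measures.** Approximating a channel output by a random codebook goes back to Wyner (1975). Our variance calculation follows the method of Goldfeld et al. (2020, Propositions 1 and 2), with the integral evaluated exactly for a Gaussian signal.

**Competitiveness of maximum likelihood.** The MLE inherits the accuracy of any estimator with sufficiently light tails (Acharya et al., 2017; Awasthi et al., 2021). Appendix C.3 is an exponential-moment version of this argument.

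## 2 Background

### 2.1 Statistical formulation

Fix $0<\lambda_{\min}<\lambda_{\max}<\infty$. Write $\varphi_v$ for the density of $\mathcal N(0,vI_d)$, so that $Y$ has density
$$
p_\lambda(y)=(P*\varphi_{1/\lambda})(y)=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int e^{-\lambda\|x-y\|^2/2}\,P(dx).
$$
The minimax risk for the known law $P$ is
$$
\mathcal R(P;\Lambda)=\inf_{T:\mathbb R^d\to\Lambda}\ \sup_{\lambda\in\Lambda}\ \mathbb E_\lambda\big(T(Y)-\lambda\big)^2 .
$$
By the MLE $\widehat\lambda$ we mean any measurable maximizer of $\lambda\mapsto p_\lambda(Y)$ over $\Lambda$. Every estimator with values in $\Lambda$ has risk at most $\Delta_\Lambda^2$, so that term in the upper bounds needs no further proof.

### 2.2 Scaling

Multiplying $Y$ by $\sqrt\theta$ multiplies distances by $\sqrt\theta$, divides precisions and log-concavity parameters by $\theta$, and divides risks by $\theta^2$. It also divides the MLE by $\theta$. Both theorems below are invariant under this operation. We may therefore assume $\lambda_{\max}=1$, or alternatively that the true precision is $1$.

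## 3 Results

### 3.1 Results for low intrinsic dimensionality

Let $N(S,r)$ be the number of balls of radius $r$ needed to cover $S$, and put $r_0=\sqrt{\lambda_{\min}}/(\lambda_{\max}\sqrt d)$. Following Shen, let $\mathcal P_{\rm LD}(k,R)$ consist of the laws with
$$
\operatorname{supp}P\subseteq B(0,R),\qquad 1+\log N(\operatorname{supp}P,r_0)\le k .
$$
Let $\mathcal R^\star_{\rm LD}(d,k,R;\Lambda)$ be the supremum of $\mathcal R(P;\Lambda)$ over this class.

**Theorem 3.1 (Low intrinsic dimensionality).** *Let $d,k\ge1$ and $\varepsilon=d^{-1/2}+k/d$.*

*(a) If $R^2\ge k/\lambda_{\max}$, then*
$$
\mathcal R^\star_{\rm LD}(d,k,R;\Lambda)\ \ge\ \tfrac1{3200}\min\{\Delta_\Lambda^2,\ \lambda_{\max}^2\varepsilon^2\}.
$$

*(b) If $1+\log N(\operatorname{supp}P,\lambda_{\max}^{-1/2})\le k$, then*
$$
\sup_{\lambda^\star\in\Lambda}\mathbb E_{\lambda^\star}(\widehat\lambda-\lambda^\star)^2\ \le\ \min\{\Delta_\Lambda^2,\ 36\,\lambda_{\max}^2\varepsilon^2\}.
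$$

Since $r_0\le\lambda_{\max}^{-1/2}$, part (b) applies to every $P\in\mathcal P_{\rm LD}(k,R)$. Also, $\varepsilon^2$ is within a factor of $2$ of $d^{-1}+k^2d^{-2}$. In place of $\lambda_{\max}^2$, Shen's lower bound has the smaller factor $\lambda_{\min}^2$. Shen's upper bound has the larger factor $\lambda_{\max}^4/\lambda_{\min}^2$, together with logarithms. Both therefore follow, and the hypothesis $k\lesssim_\Lambda d$ is not needed.

**Proof sketch.** For (a), we place half the signal mass at the origin and the rest on a random cloud that imitates extra noise. For (b), the sign of the likelihood derivative at $\widehat\lambda$ bounds the error by an explicit random variable, whose second moment we estimate. The complete proof is in Appendices A.1, A.2 and B.

### 3.2 Results for strong log-concavity

Let $\mathcal P_{\rm SLC}(\alpha)$ consist of the laws with density proportional to $e^{-V}$, where $V\in C^2(\mathbb R^d)$ and $\nabla^2V\succeq\alpha I_d$. Let $\mathcal R^\star_{\rm SLC}(d,\alpha;\Lambda)$ be the supremum of $\mathcal R(P;\Lambda)$ over this class. With $\mu=\mathbb EX$ and $\Pi$ the projection onto $[\lambda_{\max}^{-1},\lambda_{\min}^{-1}]$, Shen's norm estimator is
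$$
T(y)=\bigg[\Pi\bigg(\frac{\|y-\mu\|^2-\mathbb E\|X-\mu\|^2}{d}\bigg)\bigg]^{-1}.
$$

**Theorem 3.2 (Strong log-concavity).** *Let $d\ge1$, $\alpha>0$ and $s=\alpha^{-1}+\lambda_{\min}^{-1}$. Then*
$$
\mathcal R^\star_{\rm SLC}(d,\alpha;\Lambda)\ge\frac1{32}\min\Big\{\Delta_\Lambda^2,\ \frac{\lambda_{\max}^4(\alpha^{-1}+\lambda_{\max}^{-1})^2}{d}\Big\}.\tag{1}
$$
*For every $P\in\mathcal P_{\rm SLC}(\alpha)$ and $\lambda^\star\in\Lambda$,*
$$
\mathbb E_{\lambda^\star}(T-\lambda^\star)^2\le\min\Big\{\Delta_\Lambda^2,\ \frac{\lambda_{\max}^4}{d}\Big(\frac4{\alpha^2}+\frac4{\alpha\lambda_{\min}}+\frac2{\lambda_{\min}^2}\Big)\Big\},\tag{2}
$$
$$
\mathbb E_{\lambda^\star}(\widehat\lambda-\lambda^\star)^2\le\min\Big\{\Delta_\Lambda^2,\ \frac{100\,\lambda_{\max}^4s^2}{d}\log\frac{7d\lambda_{\max}}{\lambda_{\min}}\Big\}.\tag{3}
$$

Up to constants depending on $\Lambda$, the minimax risk is thus $\min\{\Delta_\Lambda^2,(1+\alpha^{-1})^2/d\}$. The MLE loses at most a factor $\log(2d)$ in the second term.

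**Proof sketch.** A Gaussian signal gives (1), and the Poincaré inequality gives (2). The estimator $T$ is Lipschitz and hence sub-Gaussian, which lets us transfer its accuracy to the MLE. See Appendix C.

## 4 Techniques

### 4.1 Upper-bound techniques

**MLE under low intrinsic dimensionality.** At an interior maximum of the likelihood, $d/\widehat\lambda$ equals a posterior average of $\|x-Y\|^2$. At an endpoint, the inequality we need still holds. The average is at least the squared distance from $Y$ to the support. By Jensen's inequality, it is at most the largest squared distance from $Y$ to a point in the cell of $X$, plus a penalty for that cell's mass.

These inequalities hold for every observation and every precision. They can therefore be used directly at the random point $\widehat\lambda$, with no uniform concentration statement. When the true precision is $1$, both distance terms are $d+O(\sqrt d+k)$ in $L^2$.

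**MLE under strong log-concavity.** Rounding $\widehat\lambda$ down to a grid of spacing $\lambda_{\min}/d$ lowers its likelihood by at most a factor $\sqrt e$. So at each $y$, the true density is at most $\sqrt e$ times the density at the rounded MLE. Since $T$ is accurate under every grid point, it must be close to the rounded MLE.

### 4.2 Lower-bound techniques

Suppose a finitely supported law $Q$ satisfies $Q*\varphi_1\approx\varphi_{1+b}$, and take $P=\frac12\delta_0+\frac12Q$. An observation resembling a draw from $\varphi_{1+b}$ then has two explanations: a signal from $Q$ with noise variance $1$, or the zero signal with noise variance $1+b$.

The two-point method needs only constant overlap between the observation laws, so this single ambiguity suffices. A random cloud of $e^{bd}$ points provides $Q$, which permits $b$ of order $k/d$.

## 5 Conclusion

The low-dimensional rate follows from a deterministic bound on the posterior energy and one random point cloud. The proof shows that the MLE is minimax up to an absolute constant, for every precision interval. Under strong log-concavity, our MLE bound keeps the logarithm present in Shen's theorem. We do not know whether that factor is necessary.

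## A Preliminaries

### A.1 Likelihood identity and posterior energy

Let $q_\lambda(dx\mid y)\propto e^{-\lambda\|x-y\|^2/2}P(dx)$ be the posterior, and put $D_\lambda(y)=\int\|x-y\|^2\,q_\lambda(dx\mid y)$.

**Lemma A.1.** *For all $\lambda>0$ and $y\in\mathbb R^d$, we have $2\,\partial_\lambda\log p_\lambda(y)=d/\lambda-D_\lambda(y)$. Moreover, for every Borel set $C$ with $P(C)>0$,*
$$
\operatorname{dist}(y,\operatorname{supp}P)^2\ \le\ D_\lambda(y)\ \le\ \sup_{x\in C}\|x-y\|^2+\frac2\lambda\log\frac1{P(C)} .
$$

*Proof.* For the identity, differentiate under the integral. This is allowed because $ue^{-\lambda u/2}$ is bounded on $u\ge0$, locally uniformly in $\lambda$. The left inequality holds because the posterior is carried by $\operatorname{supp}P$. For the right one, Jensen's inequality gives
$$
e^{\lambda D_\lambda(y)/2}\le\int e^{\lambda\|x-y\|^2/2}\,q_\lambda(dx\mid y)=\Big(\int e^{-\lambda\|x-y\|^2/2}\,P(dx)\Big)^{-1}.
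$$
Restrict the last integral to $C$ and take logarithms. ∎

### A.2 Two-point lower bounds

We use Le Cam's method (Tsybakov, 2009, Chapter 2) in the following form.

**Lemma A.2.** *Let $\lambda_{\max}=1$ and $0<b\le\Delta_\Lambda$.*

*(i) For every $P$, we have $\mathcal R(P;\Lambda)\ge\frac{b^2}{16}\int\min(P*\varphi_1,\,P*\varphi_{1+b})$.*

*(ii) If $P=\mathcal N(0,(v-1)I_d)$ with $v\ge1$, and $b\le v/\sqrt d$, then $\mathcal R(P;\Lambda)\ge b^2/32$. Here $v=1$ means $P=\delta_0$.*

*Proof.* The precision $\lambda'=1/(1+b)$ lies in $[1-b,1]\subseteq\Lambda$, and $1-\lambda'\ge b/2$ because $b<1$. Every real $t$ satisfies
$$
\tfrac12(t-1)^2+\tfrac12(t-\lambda')^2\ge\tfrac14(1-\lambda')^2\ge b^2/16 .
$$
Average the risks of an estimator at $1$ and $\lambda'$, and bound both densities below by their minimum. This gives (i).

In (ii), the two densities are $\varphi_v$ and $\varphi_{v+b}$, and
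$$
\mathrm{KL}(\varphi_{v+b}\,\|\,\varphi_v)=\frac d2\Big(\frac bv-\log\Big(1+\frac bv\Big)\Big)\le\frac{db^2}{4v^2}\le\frac14 .
$$
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, shows that the overlap $1-\mathrm{TV}$ is at least $1/2$. ∎

### A.3 Strong log-concavity

Only Appendix C uses the following classical facts (Bakry et al., 2014, Sections 4.8, 5.4 and 5.7). Let $W$ have an $\alpha$-strongly log-concave law. For smooth square-integrable $f$, the Poincaré inequality states that
$$
\operatorname{Var}f(W)\le\alpha^{-1}\,\mathbb E\|\nabla f(W)\|^2.\tag{4}
$$
If $\alpha=1$ and $f$ is $\beta$-Lipschitz, then for all $u\ge0$,
$$
\mathbb P\big(|f(W)-\mathbb Ef(W)|>\beta u\big)\le2e^{-u^2/2}.\tag{5}
$$

## B Proofs for Low Intrinsic Dimensionality

### B.1 Lower bound

Rescale so that $\lambda_{\max}=1$, and hence $R^2\ge k$. Put $b=\min\{\Delta_\Lambda,\varepsilon/5\}$. It suffices to find $P\in\mathcal P_{\rm LD}(k,R)$ with $\mathcal R(P;\Lambda)\ge b^2/128$.

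If $k\le4\sqrt d$, then $b\le d^{-1/2}$, and $P=\delta_0$ works by Lemma A.2(ii). So assume $k>4\sqrt d$. Then $k>4$ and $bd\le k/4$.

**A random cloud.** Let $J=\lceil e^{k/4}\rceil$, draw $\xi_1,\dots,\xi_J$ independently from $\mathcal N(0,bI_d)$, and set
$$
g(y)=\frac1J\sum_{j=1}^J\varphi_1(y-\xi_j).
$$
Then $\mathbb Eg(y)=\varphi_{1+b}(y)$. Since $\varphi_1^2=(4\pi)^{-d/2}\varphi_{1/2}$,
$$
\operatorname{Var}g(y)\le J^{-1}\,\mathbb E\varphi_1(y-\xi_1)^2=J^{-1}(4\pi)^{-d/2}\varphi_{1/2+b}(y).
$$
Using $\int\sqrt{\varphi_v}=(8\pi v)^{d/4}$, we obtain
$$
\mathbb E\int|g-\varphi_{1+b}|\ \le\ \int\sqrt{\operatorname{Var}g}\ \le\ \frac{(1+2b)^{d/4}}{\sqrt J}\ \le\ \sqrt{\frac{e^{bd}}J}\ \le\ 1 .
$$

Form $g_0$ from $g$ by deleting the terms with $\|\xi_j\|\ge R$. By Markov's inequality, $\mathbb E\int(g-g_0)\le bd/R^2\le1/4$. Therefore
$$
\mathbb E\int\min(g_0,\varphi_{1+b})\ \ge\ 1-\frac12\,\mathbb E\int|g-\varphi_{1+b}|-\mathbb E\int(g-g_0)\ \ge\ \frac14 .
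$$
Fix a realization with $\int\min(g_0,\varphi_{1+b})\ge1/4$.

**The signal law.** Let $P$ give mass $1/(2J)$ to each retained $\xi_j$. Put the remaining mass, which is at least $1/2$, at the origin. The support lies in $B(0,R)$ and has at most $J+1\le3e^{k/4}\le e^{k-1}$ points, so $P\in\mathcal P_{\rm LD}(k,R)$. Moreover,
$$
P*\varphi_1\ge\tfrac12g_0,\qquad P*\varphi_{1+b}\ge\tfrac12\varphi_{1+b}.
$$
The overlap in Lemma A.2(i) is thus at least $1/8$, and $\mathcal R(P;\Lambda)\ge b^2/128$. This proves Theorem 3.1(a). ∎

The constant in the radius assumption is immaterial. If only $R^2\ge\theta k/\lambda_{\max}$ for some $\theta\in(0,1)$, the same proof with $\theta b$ in place of $b$ loses a factor $\theta^2$.

### B.2 MLE upper bound

Rescale so that $\lambda^\star=1$. Then $Y=X+Z$ and $\lambda_{\max}\ge1$. Partition $\operatorname{supp}P$ into Borel cells $C_1,\dots,C_N$, where $N\le e^{k-1}$ and each $C_j$ lies within distance $1$ of a point $c_j$. Let $I$ be the index of the cell containing $X$, and put $u_j=c_j-c_I$.

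**Two variables of size $k$.** Define
$$
H=\log\frac1{P(C_I)},\qquad M=\max_{j\le N}\Big(\langle u_j,Z\rangle-\tfrac12\|u_j\|^2\Big).
$$
Both are nonnegative, the second because $u_I=0$. Since $Z$ is independent of $I$,
$$
\mathbb Ee^H=\sum_{j:\,P(C_j)>0}\frac{P(C_j)}{P(C_j)}\le N,\qquad
\mathbb Ee^M\le\sum_{j\le N}\mathbb Ee^{\langle u_j,Z\rangle-\|u_j\|^2/2}=N .
$$
The function $(1+\log x)^2$ is increasing and concave on $[1,\infty)$. By Jensen's inequality, $1+H$ and $1+M$ each have $L^2$ norm at most $1+\log N\le k$. Hence the variable
$$
E=\big|\|Z\|^2-d\big|+4\|Z\|+2(1+H)+2(1+M)
$$
satisfies
$$
\|E\|_{L^2}\le\sqrt{2d}+4\sqrt d+4k\le6d\varepsilon.\tag{6}
$$
We now show that $|\widehat\lambda-1|\le\lambda_{\max}E/d$ almost surely.

**Underestimation.** Suppose $\widehat\lambda<1$. Since $[\widehat\lambda,1]\subseteq\Lambda$, the derivative of the log-likelihood at $\widehat\lambda$ is nonpositive. Every point of $C_I$ is within $\|Z\|+2$ of $Y$. Lemma A.1 with $C=C_I$ therefore gives
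$$
d\le\widehat\lambda\,D_{\widehat\lambda}(Y)\le\widehat\lambda\,(\|Z\|+2)^2+2H .
$$
Subtracting $\widehat\lambda d$, we get
$$
d(1-\widehat\lambda)\le\widehat\lambda\,\big[(\|Z\|+2)^2-d\big]+2H\le E .
$$

**Overestimation.** Suppose $\widehat\lambda>1$, so that the derivative at $\widehat\lambda$ is nonnegative. Let $m=\min_j\|Z-u_j\|$. Then $m^2=\|Z\|^2-2M$ and $m\le\|Z\|$. For $x\in C_j$,
$$
\|Y-x\|=\big\|(Z-u_j)+(X-c_I)-(x-c_j)\big\|\ge m-2 .
$$
Lemma A.1 now gives
$$
\frac d{\widehat\lambda}\ \ge\ D_{\widehat\lambda}(Y)\ \ge\ (m-2)_+^2\ \ge\ m^2-4m\ \ge\ \|Z\|^2-2M-4\|Z\|\ \ge\ d-E .
$$
Thus $d(\widehat\lambda-1)\le\widehat\lambda E$.

In both cases $|\widehat\lambda-1|\le\lambda_{\max}E/d$. Together with (6), this proves Theorem 3.1(b). ∎

## C Proofs for Strong Log-Concavity

Sections C.1 and C.2 follow Shen (2026) and are included for completeness. After a translation, we may assume $\mu=0$.

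### C.1 Gaussian lower bound

Rescale so that $\lambda_{\max}=1$. The law $\mathcal N(0,\alpha^{-1}I_d)$ belongs to $\mathcal P_{\rm SLC}(\alpha)$. Lemma A.2(ii) with $v=1+\alpha^{-1}$ and $b=\min\{\Delta_\Lambda,v/\sqrt d\}$ gives (1). ∎

### C.2 Norm-estimator upper bound

Applying (4) to the coordinates and then to $\|x\|^2$ gives
$$
\mathbb E\|X\|^2\le d/\alpha,\qquad \operatorname{Var}\|X\|^2\le4d/\alpha^2 .
$$
Let $a=1/\lambda^\star$. The three summands of $\|Y\|^2=\|X\|^2+2\sqrt a\langle X,Z\rangle+a\|Z\|^2$ are uncorrelated. So $(\|Y\|^2-\mathbb E\|X\|^2)/d$ has mean $a$ and variance
$$
\frac{\operatorname{Var}\|X\|^2+4a\,\mathbb E\|X\|^2+2a^2d}{d^2}\le\frac1d\Big(\frac4{\alpha^2}+\frac{4}{\alpha\lambda_{\min}}+\frac2{\lambda_{\min}^2}\Big).
$$
The map $t\mapsto1/\Pi(t)$ is $\lambda_{\max}^2$-Lipschitz and sends $a$ to $\lambda^\star$. This proves (2). ∎

### C.3 MLE upper bound

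Put $\beta=2\lambda_{\max}^2s/\sqrt d$. By (2), $\mathbb E_\lambda(T-\lambda)^2\le\beta^2$ for every $\lambda\in\Lambda$.

**The norm estimator is sub-Gaussian.** The value $T(y)$ depends only on $\|y\|$. It is constant for $\|y\|\ge\sqrt{sd}$, because the argument of $\Pi$ is then at least $\lambda_{\min}^{-1}$. On $[0,\sqrt{sd}]$, the map $r\mapsto r^2/d$ has slope at most $2\sqrt{s/d}$. Hence $T$ is $2\lambda_{\max}^2\sqrt{s/d}$-Lipschitz.

Under precision $\lambda$, the observation $Y$ is a $\sqrt s$-Lipschitz linear function of the $1$-strongly log-concave vector $(\sqrt\alpha X,Z)$. So (5) applies to $T(Y)$ with constant $\beta$, and
$$
\mathbb E_\lambda e^{(T-\mathbb E_\lambda T)^2/(4\beta^2)}\le1+\int_1^\infty2x^{-2}\,dx=3 .
$$
Since $|\mathbb E_\lambda T-\lambda|\le\beta$, we have $(T-\lambda)^2\le2(T-\mathbb E_\lambda T)^2+2\beta^2$. Thus
$$
\mathbb E_\lambda e^{(T-\lambda)^2/(8\beta^2)}\le3e^{1/4}\le4\qquad\text{for all }\lambda\in\Lambda.\tag{7}
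$$

**Transfer to the MLE.** The grid $G=\Lambda\cap\{\lambda_{\min}(1+j/d):j=0,1,\dots\}$ has at most $d\lambda_{\max}/\lambda_{\min}$ points. Let $\bar\lambda(y)$ be the MLE rounded down to $G$. Since $\lambda^{-d/2}p_\lambda(y)$ is nonincreasing in $\lambda$,
$$
p_{\lambda^\star}(y)\le p_{\widehat\lambda(y)}(y)\le(1+1/d)^{d/2}\,p_{\bar\lambda(y)}(y)\le\sqrt e\;p_{\bar\lambda(y)}(y).
$$
Splitting $\mathbb R^d$ according to the value of $\bar\lambda$ and using (7), we find
$$
\mathbb E_{\lambda^\star}e^{(T-\bar\lambda)^2/(8\beta^2)}\le\sqrt e\sum_{\lambda\in G}\int e^{(T(y)-\lambda)^2/(8\beta^2)}p_\lambda(y)\,dy\le7|G| .
$$
Let $L=\log(7d\lambda_{\max}/\lambda_{\min})\ge1$. Jensen's inequality gives $\mathbb E_{\lambda^\star}(T-\bar\lambda)^2\le8\beta^2L$. Finally, $|\widehat\lambda-\bar\lambda|\le\lambda_{\min}/d\le\beta$, so
$$
\|\widehat\lambda-\lambda^\star\|_{L^2}\le\|\widehat\lambda-\bar\lambda\|_{L^2}+\|\bar\lambda-T\|_{L^2}+\|T-\lambda^\star\|_{L^2}\le(2+\sqrt{8L})\,\beta\le5\beta\sqrt L .
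$$
Squaring gives (3) and completes the proof of Theorem 3.2. ∎
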